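# Sharp Distribution-Free Bounds for the Kernel Two-Sample Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a deviation bound with optimal constants for the empirical maximum mean discrepancy (MMD). For a kernel with $0\le k\le K$ and samples of sizes $m$ and $n$ from any two distributions,
$$\Pr\{|\mathrm{MMD}_b-\mathrm{MMD}|\ge\epsilon\}\le\exp\Big(1-\frac{\epsilon^2mn}{K(m+n)}\Big).$$
This doubles the exponent in the bound of Gretton et al. (2008) and removes its bias term. It follows from a stronger result on sums of independent vectors with supports of bounded diameter in a Hilbert space: the standardised norm of such a sum is stochastically dominated by the modulus of a single standard Gaussian, conditioned to exceed $\sqrt2$. We also find the exact worst-case moments of all orders from six upwards, and the optimal asymptotic distribution-free test threshold at small levels.

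## 1 Introduction

We consider how far the empirical MMD can be from its population value when nothing is known about the distributions that generated the data. The answer determines the threshold of a two-sample test with finite sample guarantees. It also determines the width of a confidence interval for the distance between two distributions.

Gretton et al. (2008) treated the question in two steps: they bounded the expected error, and then applied McDiarmid's inequality to the fluctuations around it. Adding the two bounds is wasteful, since their worst cases are incompatible. The expected error is largest for a distribution spread over many nearly orthogonal features. The fluctuations are largest for a distribution on two points. We show that the geometry of sets of bounded diameter prevents any distribution from being close to the worst case in both respects, and we turn this into a comparison with a one-dimensional Gaussian.

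The comparison holds for all sample sizes, and whether or not the distributions agree. Both the Gaussian variance and the multiplicative constant are optimal. At level $0.05$ and for equal sample sizes, the squared test threshold falls by a factor of about $3.4$ relative to the original test, and by about $1.8$ relative to the best of the other distribution-free bounds reviewed below.

Section 2 fixes notation. Section 3 gives two examples that limit what any bound can achieve, and reviews earlier work. We state the main results and the resulting test in Section 4, and give an optimal asymptotic threshold in Section 5. The longer proofs are in the appendices.

## 2 The Maximum Mean Discrepancy

Let $k$ be a positive definite kernel on $\mathcal X$, with separable reproducing kernel Hilbert space $\mathcal H$ and measurable feature map $\phi$. We assume throughout that, for some $K>0$,
$$\|\phi(x)-\phi(y)\|^2=k(x,x)+k(y,y)-2k(x,y)\le 2K\qquad\text{for all }x,y.\tag{1}$$
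This is implied by the condition $0\le k\le K$ of Gretton et al. (2008).

Let $X=(x_1,\dots,x_m)$ and $Y=(y_1,\dots,y_n)$ be independent i.i.d. samples from $p$ and $q$. Write $\mu_p=\mathbf E_p\phi(x)$ and $\mu_X=m^{-1}\sum_i\phi(x_i)$, and define $\mu_q$ and $\mu_Y$ likewise. The MMD and its biased estimate are
$$\mathrm{MMD}=\|\mu_p-\mu_q\|,\qquad \mathrm{MMD}_b=\|\mu_X-\mu_Y\|.$$
We measure errors on the scale
$$\sigma^2:=\frac K2\Big(\frac1m+\frac1n\Big),\qquad W:=\frac{\|(\mu_X-\mu_p)-(\mu_Y-\mu_q)\|}{\sigma}.\tag{2}$$
By the triangle inequality, $|\mathrm{MMD}_b-\mathrm{MMD}|\le\sigma W$, with equality when $p=q$.

Finally, $Z,Z_1,Z_2,\dots$ denote independent standard Gaussians, and $G(x):=\Pr\{|Z|\ge x\}$. On $[0,\infty)$, the function $G$ is log-concave and $e^{x^2/2}G(x)$ is decreasing.

## 3 Background Material

We first describe the distributions that turn out to be extremal, and then the bounds that were previously available.

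### 3.1 Two Negative Results

Both examples use a fixed Gaussian kernel on $\mathbb R$, with $K=1$ and $p=q$.

**Example 1.** Let $p$ be uniform on $[0,L]$. As $L\to\infty$ with $m,n$ fixed, the pooled Gram matrix tends in probability to the identity. Hence $\mathrm{MMD}_b^2\to1/m+1/n$ and $W\to\sqrt2$ in probability. No nontrivial bound on $\Pr\{W\ge x\}$ is therefore possible for $x<\sqrt2$.

**Example 2.** Let $p$ be uniform on $\{L,2L,\dots,jL\}$. As $L\to\infty$, the $j$ features become orthonormal. If we then let $m,n\to\infty$, the central limit theorem gives $W^2\to(2/j)\chi^2_{j-1}$ in distribution. For $j=2$, the limit of $W$ is $|Z|$.

### 3.2 Previous Work

Gretton et al. (2008, Theorem 14) prove that
$$\Pr\Big\{|\mathrm{MMD}_b-\mathrm{MMD}|>2\sqrt{K/m}+2\sqrt{K/n}+\sigma x\Big\}\le2e^{-x^2/4}.$$
When $p=q$ and $m=n$, their Theorem 15 gives $\Pr\{W>\sqrt2+x\}\le e^{-x^2/4}$. Tolstikhin et al. (2017, Proposition A.1) obtain the corresponding smaller bias term for the estimation of a single mean embedding. If one bounds $\mathbf EW$ by $(\mathbf EW^2)^{1/2}$, and uses (1) for the differences in the inequality of McDiarmid (1989), the same method gives
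$$\Pr\{W\ge\sqrt2+x\}\le e^{-x^2/2}.\tag{3}$$
The scalar inequalities of Pinelis (2006) and Bentkus (2007) replace the right side by a multiple of the Gaussian tail. They leave the shift by $\sqrt2$ in place.

Hilbert space inequalities avoid the shift by assuming a bound on the norm of each centred summand (Pinelis, 1994a,b). Juškevičius and Šileikis (2026, Theorem 1) prove a Gaussian tail comparison of this kind for martingales. Applied to the differences $\phi(x_i)-\phi(y_i)$ when $p=q$ and $m=n$, it gives
$$\Pr\{W\ge x\}\le\tfrac{2e^3}{9}\,G(x/\sqrt2).\tag{4}$$
The variance here is twice that of Example 2. To our knowledge, no earlier bound has both the correct variance and no shift.

Variance-sensitive bounds (Wolfer and Alquier, 2022) and permutation thresholds adapt to the distribution at hand, and can be smaller in favourable cases. Our concern is the bound that holds uniformly over distributions.

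Our proof uses several known ideas. Passing from truncated power moments to Gaussian tails is the method of Eaton (1974) and Pinelis (1994a, 1998). For real summands with bounded ranges, Pinelis (2006) proves a Gaussian comparison with fifth powers. Resampling one summand to obtain an integration by parts inequality comes from Stein's method (see Chatterjee, 2007). Lemma 5 is a form of the classical fact that a Euclidean set lies in a body of constant width with the same diameter (see Eggleston, 1965). For the bound on total variance in terms of diameter, and its relation to Jung's theorem, see Lim and McCann (2020). The new steps are the sixth moment bound of Appendix A.2 and the vector inequality of Appendix A.3.

## 4 A Test Based on Sharp Deviation Bounds

In Section 4.1 we state an inequality for general independent vectors. In Section 4.2 we apply it to the MMD, and compare the resulting threshold with those of Section 3.2.

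### 4.1 Bound on Sums in a Hilbert Space

**Theorem 1.** *Let $\xi_1,\dots,\xi_N$ be independent random vectors in a separable real Hilbert space, where $\xi_i$ takes values in a set of diameter at most $2\sigma_i$. Assume $\sigma^2:=\sum_i\sigma_i^2>0$, and let $W:=\sigma^{-1}\|\sum_i(\xi_i-\mathbf E\xi_i)\|$. Then $\mathbf EW^4\le4$, and*
$$\mathbf E(W-c)_+^6\le\mathbf E(|Z|-c)_+^6\qquad\text{for all }c\ge0.\tag{5}$$
*Consequently $\mathbf EW^r\le\mathbf E|Z|^r$ for all real $r\ge6$, and*
$$\Pr\{W\ge x\}\le\frac{G(x)}{G(\sqrt2)}\qquad\text{for all }x\ge0.\tag{6}$$

The proof is in Appendix A. The constant is $1/G(\sqrt2)=6.357\ldots$. The variance $\sigma^2$ is exactly the one in the inequality of Hoeffding (1963) for real variables with ranges $2\sigma_i$, so nothing is lost in the variance on passing to infinite dimensions.

### 4.2 Bound on the Empirical MMD and Test

**Theorem 2.** *Assume (1). For all $p,q,m,n$ and all $\epsilon\ge0$,*
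$$\Pr\{|\mathrm{MMD}_b-\mathrm{MMD}|\ge\epsilon\}\le\min\Big\{1,\frac{G(\epsilon/\sigma)}{G(\sqrt2)}\Big\}\le\exp\Big(1-\frac{\epsilon^2mn}{K(m+n)}\Big).$$
*Moreover,*
$$\sup\ \sigma^{-r}\,\mathbf E|\mathrm{MMD}_b-\mathrm{MMD}|^r=\begin{cases}2^{r/2},&0<r\le4,\\ \mathbf E|Z|^r,&r\ge6,\end{cases}$$
*where the supremum is over $p,q,m,n$ and kernels satisfying (1).*

*The prefactors $1/G(\sqrt2)$ and $e$ cannot be reduced for any pair $m,n$. The coefficient of $\epsilon^2$ in the exponent cannot be increased by a constant factor, whatever universal prefactor is used. These optimality statements already hold for a Gaussian kernel on $\mathbb R$ with $p=q$.*

**Proof.** Apply Theorem 1 to the vectors $\phi(x_i)/m$ and $-\phi(y_j)/n$. Their diameters are at most $\sqrt{2K}/m$ and $\sqrt{2K}/n$, which gives the $\sigma$ and $W$ of (2). This proves the first tail bound and, with Jensen's inequality for $r<4$, the upper bounds on the moments. For the second tail bound, put $x=\epsilon/\sigma$. If $x\le\sqrt2$ then $e^{1-x^2/2}\ge1$. Otherwise $G(x)/G(\sqrt2)\le e^{1-x^2/2}$, since $e^{x^2/2}G(x)$ is decreasing.

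Example 1, with $x\uparrow\sqrt2$, shows that both prefactors are optimal. Example 2 with $j=2$ shows that the exponent is optimal. The two examples and Fatou's lemma give the lower bounds on the moments. ∎

Six is the smallest integer order for which the Gaussian moment comparison holds. For $r\le4$ it fails by Example 1. For $r=5$, Example 2 with $j=3$ gives $(4/3)^{5/2}\Gamma(7/2)>6.8$, whereas $\mathbf E|Z|^5<6.4$.

For $\alpha\in(0,1)$, define $x_\alpha$ and $z_\alpha$ by $G(x_\alpha)=\alpha G(\sqrt2)$ and $G(z_\alpha)=\alpha$. The following is immediate from Theorem 2.

**Corollary 3.** *The test of $p=q$ with acceptance region $\mathrm{MMD}_b<\sigma x_\alpha$ has level $\alpha$ for all $m,n$, and*
$$(\sigma x_\alpha)^2\le K\Big(\frac1m+\frac1n\Big)\big(1+\log\alpha^{-1}\big).$$
*Its Type II error is at most $\beta$ whenever $\mathrm{MMD}\ge\sigma(x_\alpha+x_\beta)$. For arbitrary $p,q$, the interval $\mathrm{MMD}_b\pm\sigma x_\alpha$ contains $\mathrm{MMD}$ with probability at least $1-\alpha$.*

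By Example 2, any threshold $\sigma x$ that is valid for all kernels, distributions and sample sizes has $x\ge z_\alpha$. The monotonicity of $e^{x^2/2}G(x)$ gives
$$x_\alpha^2-z_\alpha^2\le-2\log G(\sqrt2)<3.7\qquad\text{for every }\alpha.$$
For each distribution-free bound in Section 3.2, the corresponding gap tends to infinity as $\alpha\to0$. Table 1 compares the thresholds at common levels.

| Bound | $\alpha=0.05$ | $\alpha=0.01$ | $\alpha=0.001$ |
|---|---|---|---|
| Gretton et al. (2008, Corollary 16) | 11.9 | 16.3 | 22.2 |
| Refined McDiarmid bound (3) | 7.5 | 9.9 | 13.2 |
| Martingale bound (4) | 6.4 | 9.3 | 13.6 |
| **Corollary 3** | **3.5** | **5.0** | **7.1** |
| Lower bound $z_\alpha^2/2$ | 1.9 | 3.3 | 5.4 |

Table 1: Thresholds for $\mathrm{MMD}_b^2$ when $m=n$, in units of $2K/m$, rounded to one decimal place.

## 5 An Optimal Asymptotic Threshold

We now show that, at small levels, the lower bound $z_\alpha$ is itself a valid threshold in the large sample limit.

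**Theorem 4.** *Assume (1) and $p=q$, and let $\alpha\le G(3)\approx0.0027$. Then*
$$\lim_{m,n\to\infty}\Pr\{\mathrm{MMD}_b\ge\sigma z_\alpha\}\le\alpha.$$
*No constant smaller than $z_\alpha$ has this property for all such kernels and distributions.*

See Appendix B for the proof. The null limit of $W^2$ is a Gaussian quadratic form with mean at most $2$. The extremal bound of Székely and Bakirov (2003), which uses only this mean, leads to the threshold $\sqrt2\,\sigma z_\alpha$. Some restriction on $\alpha$ is necessary in Theorem 4: at $\alpha=0.05$, Example 2 with $j=3$ has limiting rejection probability about $0.056$.

## 6 Conclusion

We have shown that the error of the empirical MMD obeys a one-dimensional Gaussian tail bound, with no bias term and with optimal variance and prefactor. The resulting test and confidence interval depend only on the sample sizes and the diameter of the feature set.

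The prefactor in (6) is optimal as a constant valid for all $x$, but the bound need not be attained at each $x$. We have not determined the exact finite sample critical value at a given level, nor the optimal asymptotic threshold for $\alpha>G(3)$.

## Appendix A. Proof of Theorem 1

We bound the fourth and sixth moments directly. An integration by parts inequality then extends the sixth moment bound to (5), from which (6) follows.

We may assume that each $\xi_i$ takes finitely many values. To see this, choose a dense sequence in its set of values, and replace $\xi_i$ by the nearest of the first $l$ points. This preserves the diameter bound and converges boundedly as $l\to\infty$, so moment inequalities pass to the limit. We therefore work in a Euclidean space of finite positive dimension.

We discard terms with $\sigma_i=0$ and scale so that $\sigma=1$. Then
$$W=\|S\|,\qquad S=\sum_i\sigma_iU_i,\qquad\sum_i\sigma_i^2=1,$$
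where the $U_i$ are independent and centred, with finite supports of diameter at most $2$. A prime on a random variable denotes an independent copy.

### A.1 Sets of Bounded Diameter

**Lemma 5.** *Let $B$ be a nonempty finite set of diameter at most $2$.*

*(a) For every unit vector $u$ there is a point $z$ such that $\|x-z\pm u\|\le2$ for all $x\in B$ and both signs.*

*(b) For some unit vector $u$ one can take $z=bu$, where $b\ge0$ and $b-1\le\|x\|\le b+1$ for all $x\in B$.*

**Proof.** Let $B^*=\{y:\|y-x\|\le2\text{ for all }x\in B\}$. This compact convex set contains $B$, and the barycentre of $B$ satisfies all its constraints strictly. Let $y$ be any maximiser of $\langle\cdot,u\rangle$ on $B^*$. By the Karush–Kuhn–Tucker conditions,
$$u=\sum_jc_j\frac{y-x_j}2,\qquad c_j\ge0,\quad x_j\in B,\quad\|y-x_j\|=2.$$
Taking norms gives $\sum_jc_j\ge1$. For $x\in B$, the inequality $\|x-x_j\|^2\le4$ can be written $\|x-y\|^2\le2\langle y-x,y-x_j\rangle$. Summing with weights $c_j$ yields $\|x-y\|^2\le4\langle y-x,u\rangle$, that is, $\|x-y+2u\|\le2$. Thus both $y$ and $y-2u$ lie in $B^*$, and (a) holds with $z=y-u$.

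For (b), take $y$ of maximal norm in $B^*$, and put $u=y/\|y\|$ and $b=\|y\|-1$. Then $y$ maximises $\langle\cdot,u\rangle$, and $z=bu$. Since $(b-1)u\in B^*$, we have $|b-1|\le b+1$, so $b\ge0$. For $x\in B$, we have $\|y\|-2\le\|x\|\le\|y\|$. ∎

**Lemma 6.** *Let $U$ be centred, with finite support of diameter at most $2$. Let $C=\mathbf EUU^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and trace $s$, and let $M=\mathbf E\|U\|^2UU^\top$. Then*
$$s+2\lambda_1\le3,\tag{7}$$
$$0\preceq M\preceq(4-s)C-2C^2,\tag{8}$$
$$\operatorname{tr}C^2+\tfrac12\operatorname{Var}\|U\|^2\le s(2-s).\tag{9}$$
*In particular, $s\le2$.*

**Proof.** Apply Lemma 5(a) to a leading eigenvector $u$, and write $U-z=\eta u+w$ with $w\perp u$. Then $(1+|\eta|)^2+\|w\|^2\le4$. Hence $|\eta|\le1$ and $3\eta^2+\|w\|^2\le3$. Taking expectations gives $3\lambda_1+(s-\lambda_1)\le3$, which is (7).

With $D=U-U'$, expansion gives $\mathbf E\|D\|^2DD^\top=2M+2sC+4C^2$. The left side is at most $4\mathbf EDD^\top=8C$ in the semidefinite order. This proves (8), and its trace gives (9). ∎

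### A.2 The Fourth and Sixth Moments

**Lemma 7.** *In the setting of Lemma 6, $\Phi:=s^3+6s\operatorname{tr}C^2+8\operatorname{tr}C^3\le15$.*

**Proof.** If $s\le1$, then $\Phi\le15s^3\le15$. Otherwise write $s=1+\delta$ with $0<\delta\le1$. By (7), $\lambda_1\le\Lambda:=1-\delta/2$.

Suppose $\delta\le2/7$. The spectrum is majorised by $(\Lambda,3\delta/2,0,\dots)$, so convexity gives
$$\Phi\le15-3\delta(3-6\delta-14\delta^2)\le15.$$

Suppose $\delta>2/7$. By (9), $\operatorname{tr}C^2\le1-\delta^2\le\Lambda^2+1/5$. The sequence $(\lambda_l^2)$ is thus weakly majorised by $(\Lambda^2,1/5,0,\dots)$, and $\operatorname{tr}C^3\le\Lambda^3+5^{-3/2}$. Therefore
$$\Phi\le(1+\delta)^3+6(1+\delta)(1-\delta^2)+(2-\delta)^3+0.72=15.72-(3\delta-3\delta^2+6\delta^3).$$
The last bracket is increasing in $\delta$, and equals $258/343>0.75$ at $\delta=2/7$. ∎

**Lemma 8.** *We have $\mathbf EW^4\le4$ and $\mathbf EW^6\le15$.*

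**Proof.** We attach the index $i$ to the quantities of Lemma 6 for $U_i$. Let $\bar s=\sum_i\sigma_i^2s_i=\mathbf EW^2$. By (9), the Cauchy–Schwarz inequality and concavity,
$$\begin{aligned}\operatorname{Var}W^2&=\sum_i\sigma_i^4\operatorname{Var}\|U_i\|^2+2\sum_{i\ne j}\sigma_i^2\sigma_j^2\operatorname{tr}C_iC_j\\&\le2\Big(\sum_i\sigma_i^2\sqrt{s_i(2-s_i)}\Big)^2\le2\bar s(2-\bar s).\end{aligned}$$
Hence $\mathbf EW^4\le4\bar s-\bar s^2\le4$.

For the sixth moment, let $g$ be an independent standard Gaussian vector, and put $m_{r,i}=\mathbf E[\langle U_i,g\rangle^r\mid g]$. Since $\mathbf E\langle x,g\rangle^6=15\|x\|^6$, expanding $\langle S,g\rangle^6$ gives
$$\begin{aligned}\mathbf EW^6={}&\sum_i\sigma_i^6\,\mathbf E\|U_i\|^6+\sum_{i\ne j}\sigma_i^4\sigma_j^2\,\mathbf Em_{4,i}m_{2,j}+\sum_{i\ne j}\sigma_i^3\sigma_j^3\,\tfrac23\mathbf Em_{3,i}m_{3,j}\\&+\sum_{i,j,l\text{ distinct}}\sigma_i^2\sigma_j^2\sigma_l^2\,\mathbf Em_{2,i}m_{2,j}m_{2,l},\end{aligned}$$
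where the sums are over ordered tuples. We bound the four coefficients in turn, omitting indices when only one vector is involved.

*First coefficient.* Each $x$ in the support of $U$ has $\|x\|^2+s=\mathbf E\|x-U\|^2\le4$. Thus $\mathbf E\|U\|^6\le s(4-s)^2\le256/27<15$.

*Second coefficient.* By (8), $\operatorname{tr}M\le s(4-s)\le4$. Also $0\le\lambda_l\le(4-s)/2$, and on this interval $\lambda(4-s-2\lambda)^2\le\frac2{27}(4-s)^3$. Hence
$$\operatorname{tr}M^2\le\sum_l\lambda_l^2(4-s-2\lambda_l)^2\le\tfrac2{27}s(4-s)^3\le2.$$
Wick's formula, the Cauchy–Schwarz inequality and (9) now give
$$\mathbf Em_{4,i}m_{2,j}=3s_j\operatorname{tr}M_i+12\operatorname{tr}M_iC_j\le12s_j+12\sqrt{2s_j(2-s_j)}\le12+12\sqrt3<33.$$

*Third coefficient.* Write $U^{(a)}$ for the coordinates of $U$. Wick's formula gives
$$\tfrac23\mathbf Em_3^2=6\big\|\mathbf E\|U\|^2U\big\|^2+4\sum_{a,b}\big\|\mathbf EU^{(a)}U^{(b)}U\big\|^2.$$
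For a real random variable $\psi$, we have $\|\mathbf E\psi U\|^2\le\lambda_1\operatorname{Var}\psi$. By (9), $\operatorname{Var}\|U\|^2\le2-2\lambda_1^2$. By (8),
$$\sum_{a,b}\operatorname{Var}(U^{(a)}U^{(b)})=\operatorname{tr}M-\operatorname{tr}C^2\le4-3\lambda_1^2.$$
It follows that
$$\tfrac23\mathbf Em_3^2\le\lambda_1(28-24\lambda_1^2)\le\tfrac{56}3\sqrt{7/18}<12.$$
By Cauchy–Schwarz, $\frac23\mathbf Em_{3,i}m_{3,j}\le12$.

*Fourth coefficient.* We have $\mathbf Em_2^3=\mathbf E\langle Cg,g\rangle^3=\Phi\le15$ by Lemma 7. Hölder's inequality gives $\mathbf Em_{2,i}m_{2,j}m_{2,l}\le15$.

Finally, $\sum_{i\ne j}\sigma_i^3\sigma_j^3\le\sum_{i\ne j}\sigma_i^4\sigma_j^2$. Combining the bounds,
$$\mathbf EW^6\le15\sum_i\sigma_i^6+45\sum_{i\ne j}\sigma_i^4\sigma_j^2+15\sum_{i,j,l\text{ distinct}}\sigma_i^2\sigma_j^2\sigma_l^2=15\Big(\sum_i\sigma_i^2\Big)^3=15.\qquad∎$$

### A.3 An Integration by Parts Inequality

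Fix $c\ge0$. Let $\xi$ have finite support of diameter at most $2$; it need not be centred. Define
$$R=\|\xi\|,\qquad t=(R-c)_+,\qquad\Delta=R-R',\qquad v=1-\Delta^2/4,$$
$$A=\|\xi-\xi'\|^2-\Delta^2=2(RR'-\langle\xi,\xi'\rangle).$$
Thus $A$ is the angular part of the squared distance, and $0\le A\le4v\le4$. The next lemma bounds the angular spread in terms of the shortfall of the radial variance from its maximum.

**Lemma 9.** *Suppose that $R>c$ almost surely, and let*
$$\Theta=\frac{\frac32v(t^2-t'^2)^2+\frac18\Delta^6}{(tt')^2}.$$
*Then $\frac12\mathbf EA\le5(1-\operatorname{Var}R)+\mathbf E\Theta$.*

**Proof.** Take $u$ and $b$ from Lemma 5(b), so that $\eta:=R-b\in[-1,1]$. Put $a=\frac12\mathbf EA$ and $\delta=1-\operatorname{Var}R\in[0,1]$. Since $\mathbf E\Delta^2=2(1-\delta)$ and $A\le4-\Delta^2$, we have
$$a\le1+\delta.\tag{10}$$
This proves the claim if $\delta\ge1/4$. From now on, assume $\delta<1/4$.

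*Step 1: an upper bound on $a$ when $b>1$.* Let $\zeta=R-\langle\xi,u\rangle\ge0$. The inequalities $\|\xi-(b\mp1)u\|^2\le4$ can be written
$$2\zeta\le\frac{(1-\eta)(3+\eta)}{b-1},\qquad2\zeta\le\frac{(1+\eta)(3-\eta)}{b+1}.$$
Averaging them with weights $(1+\eta)/2$ and $(1-\eta)/2$ gives
$$2\zeta\le(1-\eta^2)\frac{3b+\eta}{b^2-1}\le(1-\eta^2)\frac{3b+1}{b^2-1}.$$
With $\bar\eta=\mathbf E\eta$, we have $\mathbf E(1-\eta^2)=\delta-\bar\eta^2\ge0$. Therefore
$$a=(\mathbf ER)^2-\|\mathbf E\xi\|^2\le(\mathbf ER)^2-(\mathbf ER-\mathbf E\zeta)^2\le2\,\mathbf ER\,\mathbf E\zeta\le\frac{3b+1}{b^2-1}(b+\bar\eta)(\delta-\bar\eta^2).$$
Moreover,
$$(b+\bar\eta)(\delta-\bar\eta^2)\le b\delta+|\bar\eta|\delta-b\bar\eta^2\le b\delta+\frac{\delta^2}{4b}.$$
Using $\delta<1/4$, we conclude that
$$a\le\kappa(b)\,\delta,\qquad\kappa(b):=\frac{(3+b^{-1})(1+b^{-2}/16)}{1-b^{-2}}.\tag{11}$$
The function $\kappa$ is decreasing, with $\kappa(\sqrt3)<6$ and $\kappa(2)<5$.

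*Step 2: a lower bound on $\Theta$ when $b\le2$.* Let $P=tt'$ and $L=\max\{2,b^2-1\}$. Here $t-t'=\Delta$ and $0<t,t'\le b+1$. Since $2-|\Delta|\le2v$,
$$P\le(b+1)(b+1-|\Delta|)=b^2-1+(b+1)(2-|\Delta|)\le L+6v.$$
Substituting $(t+t')^2=4P+\Delta^2$ and $\Delta^2=4(1-v)$ gives
$$\Theta=\Delta^2\,\frac{6vP+2(1-v)(1+2v)}{P^2}.$$
The fraction is decreasing in $P$. At $P=L+6v$, its numerator is
$$2+(6L+2)v+32v^2\ge2(1+3v)^2\ge\frac{2(L+6v)^2}{L^2}.$$
Thus $\Theta\ge2\Delta^2/L^2$, and
$$\mathbf E\Theta\ge4(1-\delta)/L^2.\tag{12}$$

*Step 3: conclusion.* There are three cases.

- If $b\ge2$, then (11) gives $a\le5\delta$.
- If $\sqrt3<b<2$, then (11) gives $a\le6\delta$, while (12) gives $\mathbf E\Theta\ge1/3>\delta$.
- If $b\le\sqrt3$, then (12) and (10) give $5\delta+\mathbf E\Theta\ge1+4\delta\ge a$. ∎

Define $F(x)=(\|x\|-c)_+^5\,x/\|x\|$, with $F(0)=0$.

**Lemma 10.** *If $\xi$ has finite support of diameter at most $2\tau$, where $\tau>0$, then*
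$$\mathbf E\langle\xi-\mathbf E\xi,F(\xi)\rangle\le5\tau^2\,\mathbf E(\|\xi\|-c)_+^4.$$

**Proof.** By rescaling $\xi$ and $c$, we may take $\tau=1$. Write $F(\xi)=h\xi$, where $h=t^5/R\le t^4$ (and $h=0$ if $R=0$). Then
$$\mathbf E\langle\xi-\mathbf E\xi,F(\xi)\rangle=\tfrac12\mathbf E\langle\xi-\xi',h\xi-h'\xi'\rangle=\mathbf E\Big[\tfrac12\Delta(t^5-t'^5)+\tfrac14(h+h')A\Big].$$
It therefore suffices to prove $\mathbf EJ\ge0$, where
$$J=\Big(\frac52-\frac A4\Big)(t^4+t'^4)-\frac12\Delta(t^5-t'^5).$$

If $t=t'=0$, then $J=0$. If $t>0=t'$, then $t\le\Delta$, so
$$J\ge t^4\Big(\frac52-\frac A4-\frac{\Delta^2}2\Big)\ge0,$$
because $A+\Delta^2\le4$. The case $t'>0=t$ is symmetric.

If $t,t'>0$, then $\Delta=t-t'$, and we have the identity
$$4(t^5-t'^5)=\Delta\big[5(t^2+t'^2)^2-\Delta^4\big].$$
Substituting it and using $A\le4v$,
$$\begin{aligned}J&=(tt')^2\Big(5-\frac52\Delta^2-\frac A2\Big)+(t^2-t'^2)^2\Big(\frac52v-\frac A4\Big)+\frac{\Delta^6}8\\&\ge(tt')^2\Big(5-\frac52\Delta^2-\frac A2+\Theta\Big).\end{aligned}$$
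We may assume $\mathbf Et^2>0$. Let a tilde indicate that the laws of $\xi$ and $\xi'$ are reweighted by the densities $t^2/\mathbf Et^2$ and $t'^2/\mathbf Et^2$. Then
$$\mathbf EJ\ge(\mathbf Et^2)^2\Big[5\big(1-\widetilde{\operatorname{Var}}\,R\big)-\tfrac12\tilde{\mathbf E}A+\tilde{\mathbf E}\Theta\Big].$$
The reweighted law satisfies the hypotheses of Lemma 9, so the bracket is nonnegative. ∎

### A.4 Comparison of Moments

Given $(U_j)_{j\ne i}$, the vector $S$ has support of diameter at most $2\sigma_i$, and it differs from its conditional mean by $\sigma_iU_i$. We apply Lemma 10 conditionally and sum over $i$ to obtain
$$\mathbf E\,W(W-c)_+^5=\sum_i\mathbf E\langle\sigma_iU_i,F(S)\rangle\le5\,\mathbf E(W-c)_+^4\qquad(c\ge0).\tag{13}$$
With $|Z|$ in place of $W$, the two ends of (13) are equal, by Gaussian integration by parts.

Let $d(c)=\mathbf E(W-c)_+^6-\mathbf E(|Z|-c)_+^6$. This function is twice continuously differentiable. Since $w(w-c)_+^5=(w-c)_+^6+c(w-c)_+^5$, inequality (13) becomes
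$$d''(c)+c\,d'(c)\ge6\,d(c)\qquad(c\ge0).$$
Lemma 8 gives $d(0)\le0$, and $d(c)\to0$ as $c\to\infty$. If $d$ were positive somewhere, it would have a positive maximum at some $c>0$. There $d'=0$ and $d''\le0$, a contradiction. This proves (5).

For $r>6$, the function $w\mapsto w^r$ on $[0,\infty)$ is a positive multiple of $\int_0^\infty(w-c)_+^6c^{r-7}\,dc$. Hence $\mathbf EW^r\le\mathbf E|Z|^r$.

### A.5 From Moments to Tails

We use the values $G(\sqrt2)<0.158$, $G(2)>0.045$ and $G(\sqrt6)>0.014$. The bound (6) is trivial for $x\le\sqrt2$.

For $r>0$, the function $x^rG(x)$ is log-concave, so its minimum over an interval is at an endpoint. Checking endpoints gives
$$x^4G(x)\ge4G(\sqrt2)\ \text{ on }[\sqrt2,2],\qquad x^6G(x)\ge15G(\sqrt2)\ \text{ on }[2,\sqrt6].$$
Markov's inequality and Lemma 8 thus prove (6) for $x\le\sqrt6$.

For $x>\sqrt6$ we follow Pinelis (1998). Let $\theta=-G'(x)/G(x)\ge x$ and $c=x-6/\theta\ge0$. By log-concavity, $G(w)\le G(x)e^{-\theta(w-x)}$ for $w\ge0$. Markov's inequality and (5) then give
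$$\Pr\{W\ge x\}\le\frac1{(x-c)^6}\int_c^\infty6(w-c)^5G(w)\,dw\le6!\,(e/6)^6\,G(x).$$
Since $6!\,(e/6)^6<6.23<1/G(\sqrt2)$, the proof of Theorem 1 is complete. ∎

## Appendix B. Proof of Theorem 4

We need the following result of Bakirov (1995); see also Roosta-Khorasani and Székely (2015, Theorem 1). If $\lambda,\nu$ are finite nonnegative vectors with common sum $s$, and $\nu$ majorises $\lambda$, then
$$\Pr\Big\{\sum_l\lambda_lZ_l^2>y\Big\}\le\Pr\Big\{\sum_l\nu_lZ_l^2>y\Big\}\qquad\text{for }y>2s.\tag{14}$$

By the central limit theorem in $\mathcal H$, $W^2$ converges in distribution to $\sum_l\lambda_lZ_l^2$, where the $\lambda_l$ are the covariance eigenvalues of $\sqrt{2/K}\,\phi(x)$. The limit has no atoms in $(0,\infty)$. Lemma 6 and the approximation at the start of Appendix A give
$$s:=\sum_l\lambda_l\le2,\qquad\lambda_1\le\Lambda:=(3-s)/2.$$
Fix $y\ge9$ and put $T(\lambda)=\Pr\{\sum_l\lambda_lZ_l^2>y\}$. We must show that $T(\lambda)\le G(\sqrt y)$. Truncating the sequence preserves both constraints, so by monotone convergence we may assume it is finite. If $s\le1$, the claim follows from (14) with $\nu=(s,0,\dots)$.

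For $j=1,\dots,4$, let $e_j\in\mathbb R^4$ have its first $j$ entries equal to $3/(j+2)$ and the rest zero. If $1<s\le2$, choose $j\le3$ with
$$\frac{3j}{j+2}\le s\le\frac{3(j+1)}{j+3}.$$
Then $\lambda$ is majorised by the vector $\nu$ with $j$ entries $\Lambda$, one entry $s-j\Lambda$, and zeros elsewhere. This vector is affine in $s$ and lies on the segment from $e_j$ to $e_{j+1}$. By (14), $T(\lambda)\le T(\nu)$.

The function $T$ is convex on $[0,1]^4$. Indeed, $T(\nu)=\mathbf Ef(\sum_l\nu_l\omega_l^2)$, where $\omega$ is uniform on the unit sphere of $\mathbb R^4$ and $f(w)=\Pr\{w\chi_4^2>y\}$. With $\rho=y/(2w)$, we have $f'(w)=(2/y)\rho^3e^{-\rho}$. This is increasing in $w\in(0,1]$, because $\rho>3$ there. It therefore suffices to bound each $T(e_j)$.

We have $T(e_1)=G(\sqrt y)$. For $j\ge2$, the ratio of the densities of $3\chi_j^2/(j+2)$ and $\chi_1^2$ is proportional to $(ye^{-y/3})^{(j-1)/2}$, which decreases for $y\ge3$. The ratio of their tails then decreases too, so we need only check $y=9$. There,
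$$T(e_2)=e^{-6}<0.0025,\qquad T(e_3)=\Pr\{\chi_3^2>15\}<0.0019,\qquad T(e_4)=10e^{-9}<0.0013,$$
whereas $G(3)>0.0026$. This proves the bound. Optimality follows from Example 2 with $j=2$ and $L$ large. ∎
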